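# GOODNESS-OF-FIT AGAINST UNIMODAL LIKELIHOOD RATIOS: LOG-CONCAVE HYPOTHESES WITHOUT THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

A known log-concave distribution $G$ on $\mathbf R^d$ is tested against all distributions whose density with respect to $G$ has convex level sets. This density need not be smooth, bounded or symmetric, and its mode is unknown. We show that $d^2/\varepsilon^2$ observations, up to logarithmic factors, detect every such alternative at total variation distance $\varepsilon$. In particular, uniformity on any given convex body can be tested with this many observations against all Lebesgue densities with convex level sets, although estimating such a density takes exponentially many. For normal $G$ the order $d/\varepsilon^2$ suffices, again up to logarithmic factors. For $1/d\le\varepsilon\le1/10$ both orders are optimal up to such factors, the first for the uniform distribution on a ball. The general test combines exactly distribution-free Kolmogorov–Smirnov statistics, centered at averages of a few observations, with comparisons in low-dimensional projections. The results concern sample size; the tests are not computationally efficient.

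*AMS subject classifications.* 62G10, 62H15, 52A23.

*Key words and phrases.* Convex level sets, generalized quantile transformation, isoperimetry, minimax testing, sparse classes.

## 1. Introduction

On the real line, the quantile transformation reduces every continuous simple hypothesis to uniformity. Polonik (1999) carried this idea over to $\mathbf R^d$, with minimum volume sets in place of quantiles. One of his models is unimodality in the sense of convex level sets, and under regularity conditions his test is consistent within it.

He also pointed to a conflict. A rich model calls for a rich class of test sets, while it is the sparse classes, such as concentric balls, whose behavior is unaffected by the dimension. For high dimensions he suggested combining several sparse classes.

This raises the question whether a test can have power against the whole unimodal model with a sample size polynomial in $d$. Estimation does not lead to such a test: even the uniform distribution on an unknown convex body needs exponentially many observations to be estimated to a fixed accuracy [Kur, Dagan and Rakhlin (2019)]. We give a positive answer when the hypothesis is log-concave and also serves as the dominating measure.

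Throughout, $G$ has a log-concave Lebesgue density $g$ on $\mathbf R^d$, $0<\varepsilon\le1$, and $\|F-G\|=\sup_A|F(A)-G(A)|$.

**DEFINITION 1.1.** Let $\mathcal U(G)$ be the class of distributions $F$ having a density $\rho=dF/dG$ whose level sets
$$\Gamma_\lambda=\{x:\rho(x)>\lambda\},\qquad\lambda\ge0,$$
are convex. Let $n^*(G,\varepsilon)$ be the smallest number of i.i.d. observations from $F$ for which some, possibly randomized, test of
$$H_0:F=G\qquad\text{versus}\qquad H_1:F\in\mathcal U(G),\ \|F-G\|\ge\varepsilon$$
has level $0.1$ and power at least $0.9$ throughout $H_1$.

Our main results are that, with an absolute constant $c$,
$$n^*(G,\varepsilon)\le c\,\frac{d^2}{\varepsilon^2}\log^{70}\frac{3d}\varepsilon\quad\text{for all log-concave }G,$$
$$n^*(G,\varepsilon)\le c\,\frac{d}{\varepsilon^2}\log^{54}\frac{3d}\varepsilon\quad\text{for normal }G.$$
If $G$ is uniform on a convex body, the first bound extends to all alternatives with convex Lebesgue level sets. To our knowledge, no bound polynomial in $d$ was available for the class $\mathcal U(G)$, even for a ball, a cube or the normal distribution.

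The closest earlier work is De, Nadimpalli and Servedio (2023). For the standard normal distribution they detect, with $O(d/\varepsilon^2)$ observations, truncation to one convex set, and also mixtures of truncations to origin-symmetric convex sets. They observe that no finite sample suffices for mixtures over arbitrary convex sets. The class $\mathcal U(G)$ consists of the mixtures over *nested* convex sets, so our normal result shows that nesting can replace symmetry at a logarithmic cost.

Related problems have been studied on discrete spaces. For monotone and unimodal alternatives in one dimension see Batu, Kumar and Rubinfeld (2004). On the discrete cube about $d$ observations suffice against monotone alternatives [Rubinfeld and Servedio (2009)], whereas at least about $d^{3/2}$ are needed if the directions of monotonicity are unknown [Lee, Nadimpalli, Qiao and Rubinfeld (2026)].

From De, Nadimpalli and Servedio we take the principle that dilating a convex set about a well-placed point increases its mass, by isoperimetry. For a nested family with unknown mode there may be no such point. A dilation by $1+1/d$ gains about $\varepsilon/d$, and level sets that miss the center can cancel this even if their total weight is only $\varepsilon/d$. A center common to all level sets may instead be the apex of a family of cones, and then dilation changes nothing.

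We resolve this by a dichotomy. Unless $F$ visibly overloads a small set, its high level sets are thick in all but logarithmically many directions. If dilation still gains little, then $\rho$ is close to a unimodal function of those few directions, and it can be examined in a projection.

Section 2 introduces the test sets and states the dichotomy. Section 3 gives the general test. Section 4 treats the normal hypothesis and lower bounds. A discussion follows in Section 5, and all proofs are in Section 6.

## 2. Comparing concentrations by dilation

The problem is affinely invariant, so we assume that $G$ is isotropic, that is, it has mean zero and identity covariance. Let $B$ be the Euclidean unit ball, and put
$$D_{z,t}x=z+t(x-z),\qquad a(z)=\log\frac{\sup g}{g(z)},\qquad\kappa(z)=d+a(z).$$

*A quantile transformation with a prescribed center.* For $g(z)>0$, $g(x)>0$ and $t\ge1$ let
$$w_{z,t}(x)=t^{-a(z)}\,\frac{g(D_{z,t}x)}{g(x)},$$
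and let $w_{z,t}=0$ where $g=0$. Given an observation $X$ and an independent uniform variable $V$ on $[0,1]$, define
$$U_z=\big(\sup\{t\ge1:w_{z,t}(X)\ge V\}\big)^{-\kappa(z)}.$$

**LEMMA 2.1.** *The function $w_{z,t}$ takes values in $[0,1]$ and is nonincreasing in $t$. For measurable $A$,*
$$\int_Aw_{z,t}\,dG=t^{-\kappa(z)}G(D_{z,t}A).\tag{1}$$
*Under $G$ the variable $U_z$ is uniform on $[0,1]$. Under $F\in\mathcal U(G)$, with $\alpha=t^{-\kappa(z)}$,*
$$\Pr(U_z\le\alpha)=\alpha\int_0^\infty G(D_{z,t}\Gamma_\lambda)\,d\lambda.\tag{2}$$

If $G$ is uniform on a convex body $K$, then $V$ plays no role. In that case $U_z$ is the relative volume of the smallest homothet of $K$ with center $z$ that contains $X$, and these homothets form a sparse class in Polonik's sense. Berrendero, Cuevas and Vázquez-Grande (2006) studied a related test based on the distance to the boundary.

*A class for comparing projections.* Fix
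$$L=\lceil c_0\log(3d/\varepsilon)\rceil,\qquad k=\min(L,d),\qquad S=\{x:a(x)\le dL\}.$$
Here $c_0$ is a sufficiently large absolute constant. Thus $L$ exceeds any prescribed absolute constant, and $(d/\varepsilon)^2L^{70}\le e^{L/10}$.

For a subspace $E$ let $\pi_E$ be the orthogonal projection onto $E$. Let $G_E$ be the image of $G$, with density $g_E(u)=\int_{E^\perp}g(u+v)\,dv$. Define $a_E$, $\kappa_E$ and $w^E_{z,t}$ from $g_E$ as above, and put $\Omega_E=\{g_E\ge e^{-L^2}\}$. Choose:

- a smallest family $\mathcal N$ of $k$-dimensional subspaces that is $L^{-5L}$-dense among all such subspaces, for the operator norm distance between projections;
- for each $E\in\mathcal N$, a smallest $e^{-2L}$-dense subset $\mathcal Z_E$ of $\{a_E\le L^3\}$.

Let $t_0=1+1/(2L^3)$. The class $\mathcal D$ consists of all sets $P\cap W$, where $P$ is an intersection of at most $4L$ half-spaces and $W$ is one of
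$$\mathbf R^d,\qquad S^c,\qquad\{x:\pi_Ex\notin\Omega_E\},\qquad\{x:w^E_{z,t_0}(\pi_Ex)>s\},$$
with $E\in\mathcal N$, $z\in\mathcal Z_E$ and $0\le s\le1$. Put
$$H(F,G)=\sup_{C\in\mathcal D}\big|\sqrt{F(C)}-\sqrt{G(C)}\big|.$$
The complexity of $\mathcal D$ is nearly linear in $d$; see (7). Nevertheless, within each subspace of $\mathcal N$ it controls the total variation distance.

**LEMMA 2.2.** *Let $E\in\mathcal N$ and $\gamma\ge e^{-L}$. Let $\sigma\ge0$ be a bounded function on $E$ with convex level sets. If $|\int_C(\sigma\circ\pi_E-1)\,dG|\le\gamma$ for all $C\in\mathcal D$, then*
$$\int|\sigma-1|\,dG_E\le L^7\gamma.$$

The next result is the dichotomy. An alternative that escapes $\mathcal D$ gains mass under dilation, and suitable centers can be obtained from a small part of $F$ itself.

**PROPOSITION 2.3.** *Let $F\in\mathcal U(G)$ with $\int|\rho-1|\,dG\ge\varepsilon$. Let $e^{-L/10}\le\omega\le\varepsilon L^{-25}$, and suppose that*
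$$H(F,G)\le\min\{\sqrt\omega/10,\ \varepsilon L^{-9}\}.$$
*Choose $\lambda^*$ with $\int(\rho-\lambda^*)_+\,dG=\omega$, and write $\Gamma^*=\Gamma_{\lambda^*}$. Then there is a probability measure $Q\le8F/\omega$ on $\Gamma^*\cap S$, whose mean $b$ satisfies $|b|\le6L$, with the following properties.*

(a) *Every affine function $\xi$ that is nonnegative on $\Gamma^*$ has $\operatorname{Var}_Q\xi\le L^{15}\xi(b)^2$.*

(b) *With $T=L^{13}$, every point $y=(b+z)/2$ with $z\in\Gamma^*$ satisfies*
$$\Psi(y):=\int_0^{\lambda^*}\min\big\{G(D_{y,T}\Gamma_\lambda)-G(\Gamma_\lambda),\ G(\Gamma_\lambda)\big\}\,d\lambda\ \ge\ \varepsilon L^{-8}.$$

## 3. The test and its power

Put
$$\omega=\frac{\varepsilon}{dL^{25}},\qquad J=L^{17},\qquad n=\lceil L^{19}/\omega^2\rceil.$$
Take $2n$ observations $X_1,\dots,X_n,X_1',\dots,X_n'$, and let $F_n$ be the empirical measure of the first $n$. Let $KS_n(z)$ be the Kolmogorov–Smirnov distance from uniformity of the $n$ values of $U_z$ computed from $X_1,\dots,X_n$ and independent $V_1,\dots,V_n$. Define
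$$K_n=\max_{I\subset\{1,\dots,n\},\ |I|=J}KS_n\Big(\frac1J\sum_{i\in I}X_i'\Big).$$
Under $H_0$ each statistic in this maximum has exactly the classical one-dimensional null distribution, by Lemma 2.1.

**THEOREM 3.1.** *Let $G$ be log-concave. The test that rejects if*
$$K_n>\omega\qquad\text{or}\qquad H(F_n,G)>\omega\sqrt d$$
*has level $0.1$. It has power at least $0.9$ against every $F\in\mathcal U(G)$ with $\|F-G\|\ge\varepsilon/2$. In particular,*
$$n^*(G,\varepsilon)\le d^2\varepsilon^{-2}L^{70}.$$

The critical values do not depend on $G$. For a uniform hypothesis we obtain power against Polonik's entire model of convex level sets.

**COROLLARY 3.2.** *Let $G$ be uniform on a convex body $K\subset\mathbf R^d$. Use the test of Theorem 3.1, and reject also if an observation lies outside $K$. This test has level $0.1$. Its power is at least $0.9$ against every $F$ with $\|F-G\|\ge\varepsilon$ whose Lebesgue density has convex level sets.*

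## 4. A modification for the normal hypothesis

Let $G=\mathcal N(0,I)$. The derivative of the dilated mass is now a moment of degree two, and the search over centers can be avoided. Put
$$\omega=\varepsilon L^{-25},\qquad n=\lceil dL^4/\omega^2\rceil.$$
Given $X_1,\dots,X_n$, reject if one of the following occurs:

(i) $H(F_n,G)>\omega$;

(ii) $\big||X_i|^2-d\big|>L\sqrt d$ for some $i$;

(iii) $n^{-1}\sum_i(d-|X_i|^2)>\omega$;

(iv) $F_n\{x:\langle x,v\rangle\ge r\}>\omega/r^2$ for some unit vector $v$ and some $r\ge L$.

**THEOREM 4.1.** *For $G=\mathcal N(0,I)$ this test has level $0.1$, and power at least $0.9$ against every $F\in\mathcal U(G)$ with $\|F-G\|\ge\varepsilon$. Hence $n^*(G,\varepsilon)\le\lceil d\,\varepsilon^{-2}L^{54}\rceil$.*

The powers of $d$ and $\varepsilon$ in the two theorems cannot be lowered. This follows from a random polytope construction of a familiar type; compare Nazarov (2003), Eldan (2011) and Chen, Freilich, Servedio and Sun (2017).

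**PROPOSITION 4.2.** *There are absolute constants $c,d_0>0$ such that, for $d\ge d_0$ and $1/d\le\varepsilon\le1/10$,*
$$n^*(G,\varepsilon)\ge\frac{c\,d^{\,p}}{\varepsilon^2\log^2d},$$
*with $p=2$ if $G$ is uniform on a ball and $p=1$ if $G$ is normal.*

## 5. Discussion

*The dominating measure.* The shape restriction is placed on $dF/dG$. For uniform $G$ it is the usual restriction on the Lebesgue density. For other $G$ it describes, for example, sampling from $G$ with an unknown unimodal selection probability. For those $G$ we make no claim about alternatives whose Lebesgue density is merely unimodal.

*Computation and constants.* The exponents $70$ and $54$ come from crude bookkeeping. The statistic $H$ involves a search over exponentially many subspaces. We do not know whether the same sample sizes can be attained in polynomial time.

*Other hypotheses.* Theorem 3.1 is sharp for the worst log-concave $G$, and Theorem 4.1 shows that it is not sharp for every $G$. We have not determined the exact order for individual hypotheses such as the cube. Composite hypotheses are not treated here.

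## 6. Proofs

The symbol $\lesssim$ and the letters $c,c_1$ involve only absolute constants that do not depend on $c_0$. Boundaries of convex sets are null sets and are ignored where convenient.

Let $Y$ have law $\mu$ with a log-concave density $p$ on $\mathbf R^m$, $m\le d$. We use three known results.

(A) [Prékopa (1973).] Marginals of log-concave functions are log-concave. For convex $A_0,A_1$ and $0\le s\le1$, $\mu((1-s)A_0+sA_1)\ge\mu(A_0)^{1-s}\mu(A_1)^s$.

(B) [Lovász and Vempala (2007), Section 5.] Suppose $\mu$ is isotropic. Its one-dimensional marginals have densities at most $1$, and every half-space containing $0$ has mass at least $1/e$. Moreover $\Pr(|Y|>r\sqrt m)\le e^{1-r}$, and $p\ge2^{-8m}$ on $B/9$.

(C) [Klartag (2023), Theorem 1.2.] If $\mu$ is isotropic, the boundary measure of a set $A$ is at least $\min\{\mu(A),1-\mu(A)\}/\psi$, where $\psi\lesssim\sqrt{\log(m+1)}$.

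In particular $\psi\le L$. Suppose that $\operatorname{Cov}\mu\preceq\Sigma$ and $A$ is convex, and write $q=\mu(A)$, $q^+=\mu(A+s\Sigma^{1/2}B)$. Integrating (C) gives
$$q^+(1-q)\ge e^{s/L}q(1-q^+),\qquad\text{hence}\quad q^+-q\ge\frac s{2L}\,q(1-q)\ \text{ if }s\le L.\tag{3}$$

For isotropic $\mu$, (B) and log-concavity give $p\ge2^{-4m}\sqrt{p(y)}$ on $y/2+B/18$. This ball has volume at least $(9\sqrt m)^{-m}$. By the one-dimensional tail bound its mass is at most $e^{2-|y|/2}$. Therefore
$$p(y)\le(c_1m)^me^{-|y|}.\tag{4}$$

For every $x_0$ we have $\int\sqrt{g(x)g(x_0)}\,dx\le\int g((x+x_0)/2)\,dx=2^d$, so $\int e^{a/2}dG\le2^d$. Also $G_E(\Omega_E^c)\le e^{-L^2/2}\int\sqrt{g_E}$. Markov's inequality and (4) now give
$$G(S^c)\le e^{-L/3},\qquad G_E(\Omega_E^c)<e^{-L}\quad(E\in\mathcal N).\tag{5}$$

Let $C$ be convex and $y\in C$. By (A), $t\mapsto G(D_{y,t}C)$ is log-concave. Since $\log(1+x)\ge\frac12\min(x,1)$ for $x\ge0$, it follows that for $0<\delta\le1$ and $T\ge2$,
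$$G(D_{y,1+\delta}C)-G(C)\ge\frac\delta{2T}\min\{G(D_{y,T}C)-G(C),\ G(C)\}.\tag{6}$$

Finally we bound the complexity of $\mathcal D$. Covering the orthonormal $k$-frames gives $\log|\mathcal N|\le dL^3$. By (B) and (4), $\{a_E\le L^3\}\subset2L^3B$, so $\log|\mathcal Z_E|\le L^3$. Half-spaces cut out at most $(2n+1)^{d+1}$ subsets of $2n$ points, and a nested family cuts out at most $2n+1$. Hence the corresponding number $s(2n)$ for $\mathcal D$ satisfies $\log s(2n)\le3dL^3$ whenever $n\le e^{L/10}$.

The relative deviation inequalities [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1] state that each of $\sup_{\mathcal D}(F-F_n)/\sqrt F$ and $\sup_{\mathcal D}(F_n-F)/\sqrt{F_n}$ is at most $2\sqrt{(\log s(2n)+\log(4/\beta))/n}$ with probability at least $1-\beta$. Thus, for every $F$ and $n\le e^{L/10}$,
$$\Pr\big(H(F_n,F)\le4\sqrt{dL^3/n}\big)\ge0.99.\tag{7}$$

**PROOF OF LEMMA 2.1.** The function $\varphi(t)=\log g(D_{z,t}x)$ is concave. For $t'>t\ge1$ with $\varphi(t')$ finite,
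$$\varphi(t')-\varphi(t)\le(1-t/t')(\varphi(t')-\varphi(0))\le a(z)\log(t'/t).$$
So $w_{z,t}$ is nonincreasing in $t$, and $w_{z,1}\le1$.

Since $g(D_{z,t}x)>0$ implies $g(x)>0$, a change of variables gives (1). Consequently $\Pr(V\le w_{z,t}(X))=t^{-\kappa(z)}$ under $G$. This is continuous in $t$, so the event agrees almost surely with $\{U_z\le t^{-\kappa(z)}\}$, under $G$ and hence under $F$. Integrating (1) over the sets $A=\Gamma_\lambda$ gives (2). □

**PROOF OF LEMMA 2.2.** We exhaust the space by cuts near successive centroids, as in the center of gravity method of convex optimization. Write $\mu=G_E$, $A_\lambda=\{\sigma>\lambda\}$ and $\Delta=\int|\sigma-1|\,d\mu<\infty$.

Let $P\subset E$ be an intersection of fewer than $4L$ closed half-spaces with $\mu(P)\ge e^{-L}$. We claim that there is a half-space whose intersection $P'$ with $P$ satisfies
$$\mu(P')\ge\mu(P)/4,\qquad\int_{P'}|\sigma-1|\,d\mu\le cL^5\gamma+\frac{2\Delta}{20L-1}.\tag{8}$$

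Let $b_P$ and $\Sigma_P$ be the mean and covariance of $\mu(\cdot\,|P)$, and put $B_P=\Sigma_P^{1/2}B$. The one-dimensional marginals of $\mu(\cdot\,|P)$ have densities at most $e^L$, so $B_P\supset\frac14e^{-L}B$. By (5), $\sup_Pg_E\ge e^{-L^2}$. Applying (B) and (4) to the standardization of $\mu(\cdot\,|P)$, and (4) to $\mu$, we obtain
$$b_P+B_P/9\subset P\cap\{a_E\le L^3\}.$$

Put $N=20L$ and $\eta=1/(9N)$. Every point of $b_P+B_P/9$ lies in $\mathcal Z_E+\frac\eta4B_P$. For $1\le i\le N$, the convex hull of $\mathcal Z_E\cap(b_P+i\eta B_P)$ therefore contains $b_P+(i-\frac12)\eta B_P$. Let $z_i$ minimize $\sigma$ over this finite set, and put $m_i=\sigma(z_i)$. Then $m_1\ge\dots\ge m_N$, and convexity of the level sets gives
$$\sigma\ge m_{i+1}\quad\text{on }z_i+\tfrac\eta2B_P\qquad(i<N).\tag{9}$$

The convex set $A_{m_i}$ does not contain $z_i$. So there is a closed half-space $H_i$, with $z_i$ on its boundary, on whose interior $\sigma\le m_i$. By (B), $\mu(H_i|P)\ge1/e-1/9>1/4$. The hypothesis, applied to $P\cap H_N$, gives $(1-m_N)\mu(P)\le4\gamma$. Hence $\int_P(\sigma-m_N)_+\,d\mu\le\Delta+4\gamma$, and some $i<N$ satisfies
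$$\int_{m_{i+1}}^{m_i}\mu(A_\lambda\cap P)\,d\lambda\le\frac{\Delta+4\gamma}{N-1}.\tag{10}$$

Put $P'=P\cap H_i$, $z=z_i$ and $D=D_{z,t_0}$. Note that $t_0^{\kappa_E(z)}\le e$. By (1) and the hypothesis, integrated over the level sets of $w^E_{z,t_0}$,
$$\int_0^\infty\mu(DA_\lambda\cap P')\,d\lambda-\mu(P')=t_0^{\kappa_E(z)}\int_{D^{-1}P'}(\sigma-1)\,w^E_{z,t_0}\,d\mu\le e\gamma.$$
Using the hypothesis once more, for $P'$, we get
$$\int_0^\infty\big[\mu(DA_\lambda\cap P')-\mu(A_\lambda\cap P')\big]\,d\lambda\le4\gamma.$$
The integrand is nonnegative. Indeed, $z\in A_\lambda$ for $\lambda<m_i$, and $\mu(A_\lambda\cap P')=0$ for $\lambda\ge m_i$.

Let $q_\lambda=\mu(A_\lambda|P')$. For $\lambda<m_{i+1}$, (9) gives $DA_\lambda\supset A_\lambda+(t_0-1)\frac\eta2B_P$. The covariance of $\mu(\cdot\,|P')$ is at most $4\Sigma_P$. By (3), the integrand is then $\gtrsim L^{-5}\mu(P')q_\lambda(1-q_\lambda)$. Together with (10) this yields
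$$\mu(P')\int_0^\infty q_\lambda(1-q_\lambda)\,d\lambda\le cL^5\gamma+\frac{\Delta}{N-1}.$$
For independent $Y,Y'$ with law $\mu(\cdot\,|P')$, the integral equals $\frac12\mathbf E|\sigma(Y)-\sigma(Y')|$, which is at least $\frac12\mathbf E|\sigma(Y)-\mathbf E\sigma(Y)|$. Also $\mu(P')|\mathbf E\sigma(Y)-1|\le\gamma$. This proves (8).

Start with $P=E$, and repeatedly replace $P$ by the closure of $P\setminus P'$. After at most $4L$ steps the remainder has mass below $e^{-L}\le\gamma$, so it contributes at most $3\gamma$ to $\Delta$. Summing (8) gives $\Delta\le cL^6\gamma+\Delta/2$, and the lemma follows. □

**PROOF OF PROPOSITION 2.3.** The assumptions on $H(F,G)$ and $\omega$ imply
$$C\in\mathcal D,\quad G(C)\le e^{-L/3}\quad\Longrightarrow\quad F(C)\le\omega/50.\tag{11}$$

*Step 1: bounded second moments.* We use a Gaussian rounding argument known from robust mean estimation; compare Depersin and Lecué (2022). The probability measure $dQ^*=\omega^{-1}(\rho-\lambda^*)_+\,dG$ lives on $\Gamma^*$ and satisfies $Q^*\le F/\omega$. By (B), (5) and (11),
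$$Q^*(S^c)\le1/50,\qquad Q^*\{z:|\langle z,v\rangle|>L\}\le2/50\quad\text{for }|v|=1.$$

Let $W\succeq0$ have trace one, and let $\zeta\sim\mathcal N(0,W)$. If $z^\top Wz>9L^2$, then with probability at least $0.317-1/9>1/5$ we have both $|\langle z,\zeta\rangle|>3L$ and $|\zeta|\le3$. Fubini's theorem gives $Q^*\{z^\top Wz>9L^2\}\le1/5$.

So for each $W$, some probability measure $Q_0\le2Q^*$ on $S$ has $\int z^\top Wz\,dQ_0\le9L^2$. The densities of the probability measures $Q_0\le2Q^*$ on $S$ form a convex, weakly compact subset of $L^2(Q^*)$, and $S$ is bounded. By the minimax theorem one $Q_0$ works for all $W$. Thus $\int zz^\top dQ_0\preceq9L^2I$.

*Step 2: there are few thin directions.* The following iteration resembles the outlier removal of Dunagan and Vempala (2004). Put $M_0=I$. Given $Q_j$ and $M_j$, look for an affine function $\xi_{j+1}\ge0$ on $\Gamma^*$, with gradient $v_{j+1}$, such that
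$$|M_j^{-1/2}v_{j+1}|=L^5,\qquad Q_j\{\xi_{j+1}\le1\}\ge1-1/L.$$
If there is none, stop. Otherwise put $Q_{j+1}=Q_j(\cdot\,|\,\xi_{j+1}\le1)$ and $M_{j+1}=M_j+v_{j+1}v_{j+1}^\top$. Then $\det M_j=(1+L^{10})^j$.

Suppose that $L$ steps can be made, and let $P=\bigcap_{l\le L}\{0\le\xi_l\le1\}$. Then $Q_0(P)\ge(1-1/L)^L\ge1/4$, so $F(P)\ge\omega/8$. Let $E_0$ be the span of the $v_l$. The projection of $P\cap\{|\pi_{E_0}x|\le L^2\}$ onto $E_0$ lies in a translate of $\{u\in E_0:u^\top M_Lu\le5L^4\}$. This ellipsoid has volume at most $(2\sqrt5L^2)^LL^{-5L}$. By (4) and (B),
$$G(P)\le(c_1L)^L(2\sqrt5L^2)^LL^{-5L}+e^{1-L^{3/2}}\le e^{-L/3},$$
contradicting (11).

The iteration therefore stops at some $j<L$. Put $Q=Q_j$ and $M=M_j$, and let $b$ and $\Sigma$ be the mean and covariance of $Q$. Then $Q\le4Q_0\le8F/\omega$, $|b|\le6L$ and $\|M\|\le\det M\le L^{10L}$. By convexity, $b\in\Gamma^*\cap S$.

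Let $\xi\ge0$ on $\Gamma^*$ be affine with gradient $v$. If $|M^{-1/2}v|=L^5$, the stopping rule gives $\xi(b)\ge Q\{\xi>1\}>1/L$. By scaling, in general
$$\xi(b)\ge L^{-6}|M^{-1/2}v|.\tag{12}$$
Each $\xi_l$, $l\le j$, takes values in $[0,1]$ under $Q$. Hence
$$\|\Sigma^{1/2}M\Sigma^{1/2}\|\le\|\Sigma\|+\sum_{l\le j}v_l^\top\Sigma v_l\le36L^2+L\le L^3.$$
Thus $\Sigma\preceq L^3M^{-1}$, and (12) proves (a).

By (12) and separation, the closure of $\Gamma^*$ contains $b+L^{-6}M^{-1/2}B$. Choose $E\in\mathcal N$ within $L^{-5L}$ of a $k$-dimensional subspace containing $v_1,\dots,v_j$. Unit vectors $u\in E^\perp$ then satisfy $u^\top Mu\le1+\|M\|L^{-10L}\le2$. Every $y$ as in (b) therefore satisfies
$$y+L^{-7}(B\cap E^\perp)\subset\Gamma^*.\tag{13}$$

*Step 3: reduction to $E$.* For $u\in\Omega_E$ let $G_u$ be the conditional law of $G$ given $\pi_Ex=u$. It is log-concave. For a unit vector $v\in E^\perp$, apply (4) to the marginal on $E\oplus\mathbf Rv$. This gives
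$$\int\langle x,v\rangle^2dG_u\le4L^4+e^{L^2}(c_1(L+1))^{L+1}\int_{|s|>2L^2}s^2e^{-|s|}\,ds\le5L^4.$$

Fix $\lambda<\lambda^*$. Put $q(u)=G_u(\Gamma_\lambda)$, $q^+(u)=G_u(D_{y,T}\Gamma_\lambda)$ and
$$C_\lambda=\{u\in\Omega_E:g_E(u)q(u)>e^{-L^2}/4\}.$$
By (A) the sets $C_\lambda$ are convex, and they decrease with $\lambda$. We claim that
$$|q(u)-1_{C_\lambda}(u)|\le2\,(q^+(u)-q(u)),\qquad u\in\Omega_E.\tag{14}$$

If $E=\mathbf R^d$, the left side is zero. Otherwise (13) shows that $D_{y,T}\Gamma_\lambda$ contains $\Gamma_\lambda+(T-1)L^{-7}(B\cap E^\perp)$. Applying (3) to $G_u$ gives
$$q^+(1-q)\ge e^{3L^2}q(1-q^+).$$
If $u\in C_\lambda$, then $q\ge2e^{-3L^2}$ by (4), and so $1-q^+\le(1-q)/2$. If $u\notin C_\lambda$, then $q\le1/4$, and so $q^+\ge2q$. Either case gives (14).

Let $\Lambda=\{\lambda<\lambda^*:G(D_{y,T}\Gamma_\lambda)\le2G(\Gamma_\lambda)\}$ and $\sigma=\int_\Lambda1_{C_\lambda}\,d\lambda$. This function is bounded. It has convex level sets because the $C_\lambda$ are convex and nested.

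We compare it with $\rho=\int_0^\infty1_{\Gamma_\lambda}\,d\lambda$ in $L^1(G)$. The region $\{\pi_Ex\notin\Omega_E\}$ contributes at most $\omega$, by (5) and (11). The levels above $\lambda^*$ contribute at most $\omega$. For $\lambda\in\Lambda$ we use (14), and each remaining level contributes at most $G(\Gamma_\lambda)$. Therefore
$$\beta:=\int|\rho-\sigma\circ\pi_E|\,dG\le2\omega+2\Psi(y).$$

*Step 4: conclusion.* On $\mathcal D$ we have $|F-G|\le2H(F,G)$. So Lemma 2.2 applies with $\gamma=2\varepsilon L^{-9}+\beta$, and
$$\varepsilon\le\int|\rho-1|\,dG\le\beta+L^7(2\varepsilon L^{-9}+\beta).$$
Thus $\beta\ge\varepsilon/(4L^7)$ and $\Psi(y)\ge\varepsilon/(8L^7)-\omega\ge\varepsilon L^{-8}$. □

**PROOF OF THEOREM 3.1.** We use the inequality of Massart (1990): an empirical distribution function deviates from the true one by more than $\omega$ with probability at most $2e^{-2n\omega^2}$. Under $H_0$, conditioning on the $X_i'$ gives $\Pr(K_n>\omega)\le2n^Je^{-2L^{19}}\le0.01$. Together with (7) this proves the level.

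Let $F\in\mathcal U(G)$ with $\int|\rho-1|\,dG\ge\varepsilon$. If $H(F,G)>2\omega\sqrt d$, the test rejects with probability at least $0.99$, by (7). Otherwise Proposition 2.3 applies. Put $\delta=1/(2dL)$, and for $z\in\Gamma^*\cap S$ let
$$\Theta(z)=\int_0^{\lambda^*}\big[G(D_{z,1+\delta}\Gamma_\lambda)-G(\Gamma_\lambda)\big]\,d\lambda.$$
Here $\alpha=(1+\delta)^{-\kappa(z)}\ge1/e$. By (1) and (2),
$$0\le\Theta(z)\le e,\qquad\Pr(U_z\le\alpha)-\alpha\ge\alpha(\Theta(z)-\omega).\tag{15}$$
For $y=(b+z)/2$, (6) and Proposition 2.3(b) give
$$\Theta(y)\ge\frac\delta{2T}\,\varepsilon L^{-8}=L^3\omega/4.\tag{16}$$

The point $b$ is unknown, so we must transfer this bound from $y$ to $z$. Let $z$ be an interior point of $\Gamma^*$, let $\lambda<\lambda^*$, and let $\nu(x)$ be the outer unit normal of $\Gamma_\lambda$. Polar coordinates about $z$ give
$$G(D_{z,1+\delta}\Gamma_\lambda)-G(\Gamma_\lambda)=\int_{\partial\Gamma_\lambda}\xi_x(z)\,\tau_z(x)\,d\mathcal H^{d-1}(x),$$
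where $\mathcal H^{d-1}$ is surface measure and
$$\xi_x(z)=\langle x-z,\nu(x)\rangle,\qquad\tau_z(x)=\int_0^\delta(1+s)^{d-1}g(x+s(x-z))\,ds.$$
Each $\xi_x$ is affine and nonnegative on $\Gamma^*$.

For $0\le s\le\delta$ and $\theta=s/(2+s)$ we have the identity
$$x+\theta(x-z)=(1-\theta)\big(x+s(x-y)\big)+\theta b.$$
Since $\theta a(b)\le1$, log-concavity gives $g(x+\theta(x-z))\ge e^{-1}g(x+s(x-y))$. Also $(1+s)^{d-1}\le e$ and $d\theta/ds\ge2/9$. Hence $\tau_y\lesssim\tau_z$. Interchanging $b$ and $z$ gives $\tau_y\lesssim\tau_b$. Furthermore,
$$\xi_x(y)\le\tfrac32\xi_x(z)+\tfrac12\xi_x(b)\,1\{\xi_x(z)<\xi_x(b)/2\}.$$
It follows that
$$\Theta(y)\lesssim\Theta(z)+R(z),\tag{17}$$
where
$$R(z)=\int_0^{\lambda^*}\!\!\int_{\partial\Gamma_\lambda}1\{\xi_x(z)<\xi_x(b)/2\}\,\xi_x(b)\,\tau_b(x)\,d\mathcal H^{d-1}(x)\,d\lambda.$$

Now let $\bar Z$ be the mean of $J$ independent draws from $Q$. Almost surely it lies in $S$ and in the interior of $\Gamma^*$. The mean of $J$ independent copies of a variable $\xi\ge0$ falls below $\mathbf E\xi/2$ with probability at most $\exp(-J(\mathbf E\xi)^2/(8\mathbf E\xi^2))$. This is Chernoff's bound with $e^{-x}\le1-x+x^2/2$. By Proposition 2.3(a),
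$$\Pr\big(\xi_x(\bar Z)<\xi_x(b)/2\big)\le\exp\big(-J/(16L^{15})\big)\le e^{-L}.$$
Thus $\mathbf ER(\bar Z)\le e^{-L}\Theta(b)\le e^{1-L}$, and $R(\bar Z)\le\omega$ with probability at least $0.99$. On this event (16) and (17) give $\Theta(\bar Z)\ge7\omega$. By (15), the law of $U_{\bar Z}$ given $\bar Z$ then has Kolmogorov distance more than $2\omega$ from the uniform law.

Finally, $F$ is a mixture in which $Q$ has weight $\omega/8$. Since $n\omega/8\ge LJ$, with probability at least $0.99$ at least $J$ of the $X_i'$ come from this component. The mean of the first $J$ of these is distributed as $\bar Z$. It is one of the centers in $K_n$ and is independent of $X_1,\dots,X_n$. Massart's inequality now gives $K_n>\omega$ with total probability at least $0.9$. □

**PROOF OF COROLLARY 3.2.** The level is unchanged. If $F(K)\le1-\varepsilon/2$, the test accepts with probability at most $e^{-n\varepsilon}$. Otherwise $F(\cdot\,|K)$ belongs to $\mathcal U(G)$ and has distance at least $\varepsilon/2$ from $G$. Given that all observations lie in $K$, they form a sample from this law, and Theorem 3.1 applies. □

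**PROOF OF THEOREM 4.1.** Under $H_0$, (i) has probability at most $0.01$, by (7). The bound $\Pr(|\chi^2_d-d|>2\sqrt{dx}+2x)\le2e^{-x}$ of Laurent and Massart (2000) shows that (ii) has probability at most $2ne^{-L/4}$. By Chebyshev's inequality, (iii) has probability at most $2L^{-4}$.

If (iv) occurs, some $m\ge1$ observations have a sum of squared length at least $m\max(mL^2,n\omega)$. Since $\mathbf Ee^{\chi_d^2/4}=2^{d/2}$, this has probability at most
$$2^{d/2}e^{-n\omega/8}\sum_{m\ge1}\big(ne^{-L^2/8}\big)^m\le0.01.$$
This proves the level.

For the power, condition on the ball $\{|x|^2\le d+L\sqrt d\}$ as in the preceding proof. We may thus assume that $\rho$ vanishes outside this ball and that $\int|\rho-1|\,dG\ge\varepsilon$.

We may also assume $F\{|x|^2<d-L\sqrt d\}\le3/n$, since otherwise (ii) has probability at least $0.95$. Then $\int(d-|x|^2)^2dF\le2dL^2$. Next, the test rejects with probability at least $0.9$ unless
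$$H(F,G)\le2\omega,\qquad\int(d-|x|^2)\,dF\le2\omega,\qquad F\{\langle x,v\rangle\ge r\}\le\frac{2\omega}{r^2}\tag{18}$$
for all unit vectors $v$ and all $r\ge L$. For the first condition this follows from (7), and for the other two from Chebyshev's inequality. Note that a half-space violating the third has $r^2\le2dL$, so its expected number of observations is at least $L^3$.

It remains to show that (18) is impossible. Assume it, apply Proposition 2.3, and put
$$I_\lambda(z)=\frac{d}{dt}G(D_{z,t}\Gamma_\lambda)\Big|_{t=1}=\int_{\Gamma_\lambda}\big(d-|x|^2+\langle x,z\rangle\big)\,dG.$$
This is nonnegative whenever $z$ lies in the closure of $\Gamma_\lambda$. Let $\delta\downarrow0$ in (6), and use Proposition 2.3(b) with $y=b$. We obtain
$$\int_0^{\lambda^*}I_\lambda(b)\,d\lambda\ge\frac{\varepsilon L^{-8}}{2T}=L^4\omega/2.\tag{19}$$

By (18) and the symmetry of $G$, the probabilities $F\{\langle x,v\rangle>s\}$ and $F\{\langle x,v\rangle<-s\}$ differ by at most $8\omega$ for $s\le L$, and by at most $2\omega/s^2$ for $s>L$. Hence $|\int x\,dF|\le9L\omega$. Since $|b|\le6L$,
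$$\int_0^\infty I_\lambda(b)\,d\lambda=\int\big(d-|x|^2+\langle x,b\rangle\big)\,dF\lesssim L^2\omega.\tag{20}$$

We show that the levels above $\lambda^*$ cannot account for the difference. Put $r_j=2^jL$. Divide the nonempty sets $\Gamma_\lambda$, $\lambda\ge\lambda^*$, into blocks according to their distance from the origin. Block $0$ has distances below $r_0$, and block $j\ge1$ has distances in $[r_{j-1},r_j)$. There are at most $L$ blocks.

By nesting and compactness, the closures of the sets in block $j$ share a point $z_j$ with $|z_j|\le r_j$. Let $F_j\le F$ be the measure obtained by integrating $G(\cdot\cap\Gamma_\lambda)$ over the block, and let $m_j$ be its mass. Then $m_0\le\omega$. For $j\ge1$ the union of the block is convex, so it lies in a half-space at distance $r_{j-1}$ from the origin. Thus $m_j\le8\omega/r_j^2$ by (18).

Again by (18), $\int\langle x,v\rangle\,dF_j\le r_jm_j+2\omega/r_j$ for every unit vector $v$. Since $I_\lambda(z_j)\ge0$ and $|z_j-b|\le7r_j$,
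$$\int_{\text{block }j}I_\lambda(b)\,d\lambda\ge-\int\langle x,z_j-b\rangle\,dF_j\ge-7r_j^2m_j-14\omega.$$
Summation gives $\int_{\lambda^*}^\infty I_\lambda(b)\,d\lambda\ge-cL^2\omega$. Together with (19) this contradicts (20). □

**PROOF OF PROPOSITION 4.2.** Rescale so that $G$ is uniform on $B$ or equals $\mathcal N(0,I/d)$. For $Y\sim G$ we then have $\mathbf E(|Y|-1)^2\le2d^{-p}$. Let $\Phi$ be the standard normal distribution function, and put
$$\ell=60\log d,\qquad q(r)=1-\Phi(\sqrt\ell/r),\qquad N=4\varepsilon/q(1)\lesssim\sqrt\ell\,e^{\ell/2}.$$
Let $\Pi$ be a Poisson process on $\mathbf R^d$ with intensity measure $\mu=N\cdot\mathcal N(0,I)$, and define
$$C=\{x:\langle x,\zeta\rangle\le\sqrt\ell\ \text{ for all }\zeta\in\Pi\}.$$
Then $G(\cdot\,|C)\in\mathcal U(G)$, and $\bar\rho(x):=\Pr(x\in C)=e^{-Nq(|x|)}$.

For $|r-1|\le1/\ell$ we have $q'(r)\lesssim\ell q(1)$. Hence $|\bar\rho(x)-e^{-4\varepsilon}|\lesssim\varepsilon\ell\,\big||x|-1\big|$ for $|x|\le1+1/\ell$; below $1-1/\ell$ use the trivial bound $4\varepsilon$. Also $\Pr(|Y|>1+1/\ell)\le e^{-d/(2\ell^2)}$. For large $d$ it follows that
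$$\mathbf E\big(\bar\rho(Y)-e^{-4\varepsilon}\big)^2\lesssim\varepsilon^2\ell^2d^{-p},\qquad\tfrac12\le\mathbf E\bar\rho(Y)\le1-2\varepsilon.$$
Let $\bar F$ have $G$-density proportional to $\bar\rho$. Its $\chi^2$-divergence from $G$ is $\lesssim\varepsilon^2\ell^2d^{-p}$. Thus $\|\bar F^{\,n}-G^n\|\le1/4$ if $n\le cd^p/(\varepsilon^2\log^2d)$ with $c$ small. Such $n$ also satisfy $n\le d^4/10$.

Let $Y_1,Y_2,\dots$ be i.i.d. from $G$, and put $A_i=\{\zeta:\langle Y_i,\zeta\rangle>\sqrt\ell\}$. Except with probability $e^{-cd}$ we have $|Y_1+Y_2|^2\le3$. Therefore
$$\mathbf E\mu(A_1\cap A_2)\le N\big(e^{-2\ell/3}+e^{-cd}\big)\le d^{-9}.$$
This expectation also bounds $\operatorname{Var}G(C)$. Hence $\|G(\cdot\,|C)-G\|=1-G(C)\ge\varepsilon$ with probability at least $1-d^{-7}$.

A sample from $G(\cdot\,|C)$ is obtained by keeping $Y_i$ when $\Pi\cap A_i=\emptyset$. In the decision about $Y_i$, replace $\Pi$ on $A_i\cap\bigcup_{j<i}A_j$ by a fresh independent copy. Given the $Y_i$, the decisions become independent, so the points kept now form a sample from $\bar F$.

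The two procedures differ on the first $d^4$ proposals with probability at most $d^8d^{-9}$. With probability tending to one, the second keeps at least $n$ of these proposals. So the mixture $\mathbf E\,G(\cdot\,|C)^n$ is within $1/4+o(1)$ of $G^n$, while the mixing law gives mass $1-o(1)$ to $H_1$. No test can then have level $0.1$ and power $0.9$. □

## REFERENCES

BATU, T., KUMAR, R. and RUBINFELD, R. (2004). Sublinear algorithms for testing monotone and unimodal distributions. In *Proc. 36th ACM Symposium on Theory of Computing* 381–390.

BERRENDERO, J. R., CUEVAS, A. and VÁZQUEZ-GRANDE, F. (2006). Testing multivariate uniformity: the distance-to-boundary method. *Canad. J. Statist.* **34** 693–707.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.* **9** 323–375.

CHEN, X., FREILICH, A., SERVEDIO, R. A. and SUN, T. (2017). Sample-based high-dimensional convexity testing. arXiv:1706.09362.

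DE, A., NADIMPALLI, S. and SERVEDIO, R. A. (2023). Testing convex truncation. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*. Extended version, arXiv:2305.03146.

DEPERSIN, J. and LECUÉ, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.* **50** 511–536.

DUNAGAN, J. and VEMPALA, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* **68** 335–373.

ELDAN, R. (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.* **46** 29–47.

KLARTAG, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*. arXiv:2303.14938.

KUR, G., DAGAN, Y. and RAKHLIN, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

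LEE, D., NADIMPALLI, S., QIAO, M. and RUBINFELD, R. (2026). Testing unate distributions. arXiv:2607.01573.

LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

NAZAROV, F. (2003). On the maximal perimeter of a convex set in $\mathbf R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **1807** 169–187. Springer, Berlin.

POLONIK, W. (1999). Concentration and goodness-of-fit in higher dimensions: (asymptotically) distribution-free methods. *Ann. Statist.* **27** 1210–1229.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

RUBINFELD, R. and SERVEDIO, R. A. (2009). Testing monotone high-dimensional distributions. *Random Structures Algorithms* **34** 24–44.
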